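# A Midpoint Proof of the Mistake Bounds for Time-Varying Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Orabona and Crammer derive their mistake bounds for adaptive online classifiers from one inequality on time-varying potential functions. We prove this inequality directly from the definitions, for arbitrary norms and with the original constants. The proof applies strong convexity once, at a midpoint, and then repeatedly halves the update. It quotes no duality theorem and uses no minimizer or optimality condition. We then derive the two general mistake bounds and the bound for NAROW, in which we correct a sign.

## 1 Introduction

Many online classifiers keep a weighted sum of past examples and turn it into a hyperplane through the gradient of a potential. Second order methods, such as the second order Perceptron (SOP) [3] and AROW [4], also change the potential as the data arrive. Building on [5, 8], Orabona and Crammer [12] analyzed this family through a single inequality, their Lemma 1. It is the main theorem of their paper: all of their mistake bounds, including the one for their algorithm NAROW, are deduced from it.

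Two proofs are in common use. The first [12, 13, 14] telescopes the potential and quotes, for each round, the theorem that the conjugate of a strongly convex function is strongly smooth [8, 16]. That theorem contains all of the difficulty. The second, which is the simplest we know of, views the algorithm as Follow-the-Regularized-Leader. It expresses the regret through the minimizers of the regularized losses, and bounds each term by the growth of the objective around its minimizer. See McMahan [10], Orabona [11, Lemma 7.1], and [6, Appendix B] for a recent statement of the regret identity.

In this paper we show that the minimizers are not needed. We compare two arbitrary points with their midpoint. This shows that if an update violates the desired one-round bound by some amount, then half of that update violates it by at least half as much. By the definition of the gradient, the violation is negligible compared to the length of a short update. Hence there is no violation.

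The ingredients are classical. The midpoint computation is the one Lindenstrauss [9] used to relate the moduli of convexity and smoothness of norms, and its versions for convex functions are known [1, 2, 17]. Dyadic arguments for midpoint inequalities go back to Jensen [7]. The final summation is that of [12]. Our contribution is to combine them into a complete proof of a few lines, which we have not seen in the online learning literature.

## 2 Online Learning for Classification

On round $t$ the learner sees $x_t\in\mathbb R^d$, predicts $\mathrm{sign}(w_t^\top x_t)$, and is then told the label $y_t\in\{-1,+1\}$. The example defines a non-negative convex loss $\ell_t$, and we assume that $\ell_t(w_t)>0$ whenever the prediction is wrong. The rounds with $\ell_t(w_t)>0$ split into the mistakes $\mathcal M$ and the margin errors $\mathcal U$, of cardinalities $M$ and $U$.

Let $S\subseteq\mathbb R^d$ be non-empty and convex. A function $f:S\to\mathbb R$ is taken to be $+\infty$ outside $S$, and its conjugate is
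$$f^*(\theta)=\sup_{v\in S}\big(\theta^\top v-f(v)\big).$$
The dual of a norm $\|\cdot\|$ is $\|h\|_*=\sup_{\|v\|\le1}h^\top v$. For $\beta>0$, we call $f$ *$\beta$-strongly convex* if
$$f(\alpha v+(1-\alpha)v')\le\alpha f(v)+(1-\alpha)f(v')-\tfrac\beta2\alpha(1-\alpha)\|v-v'\|^2$$
for all $v,v'\in S$ and $\alpha\in(0,1)$. This is the definition in [12], except that $f$ need not be differentiable. We use only the case $\alpha=1/2$:
$$f(v)+f(v')\ \ge\ 2f\Big(\frac{v+v'}2\Big)+\frac\beta4\|v-v'\|^2. \tag{1}$$

## 3 General Algorithm and Analysis

The algorithm of [12] is shown in Fig. 1. The function $f_t$ may depend on the data seen so far, including $x_t$.

> Start from $\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and predict with $w_t=\nabla f_t^*(\theta_t)$.
> 2. Observe $y_t$. If $\ell_t(w_t)>0$, let $z_t$ be a subgradient of $\ell_t$ at $w_t$. Otherwise let $z_t=0$.
> 3. Let $\theta_{t+1}=\theta_t-\eta_tz_t$, where $\eta_t\ge0$.
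>
> Figure 1: Prediction with time-varying potentials.

The main result is the following. The proofs of the lemma and of its corollaries are in the Appendix.

**Lemma 1** ([12, Lemma 1]). *For $t=1,\dots,T$, let $f_t$ be $\beta_t$-strongly convex on $S$ with respect to a norm $\|\cdot\|_t$, whose dual is $\|\cdot\|_{t,*}$. Suppose the algorithm in Fig. 1 is run with these functions. Set $f_0^*(0)=0$ and*
$$B=\sum_{t=1}^T\big(f_t^*(\theta_t)-f_{t-1}^*(\theta_t)\big).$$
*Then every $u\in S$ and $\lambda>0$ satisfy*
$$\sum_{t=1}^T\eta_tz_t^\top\Big(\frac{w_t}\lambda-u\Big)\le\frac{f_T(\lambda u)}\lambda+\sum_{t=1}^T\frac{\eta_t^2\|z_t\|_{t,*}^2}{2\lambda\beta_t}+\frac B\lambda .$$

The normalization is printed in [12] as $f_0(0)=0$. The proof there uses $f_0^*(0)=0$, which is also the form stated in the journal version [13].[^1]

Our proof rests on the fact that (1) becomes, on taking suprema,
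$$f^*(\theta+h)+f^*(\theta-h)\ \le\ 2f^*(\theta)+\frac{\|h\|_*^2}\beta . \tag{2}$$
Halving turns (2) into a bound for one round, and summing over the rounds gives the lemma.

To see what is saved, consider the proof through minimizers, started from the same definitions. It has five steps:

1. The function $f_t(v)-\theta_t^\top v$ attains its minimum. This takes closedness, coercivity and compactness.
2. The minimizer equals $\nabla f_t^*(\theta_t)$.
3. The function grows quadratically around the minimizer. This takes a limiting argument, or an optimality condition together with the first order form of strong convexity.
4. Completing a square bounds one round.
5. The rounds are summed.

Our proof keeps steps 4 and 5 and replaces steps 1–3 by the single line (7). The saving lies entirely there: a reader who takes steps 1–3 as given will find the two proofs about equally short. We need no closedness of $S$ or of $f_t$, and all we use about $w_t$ is that it gives the derivative of $f_t^*$ along the update.

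Running the algorithm presupposes that the gradient in Fig. 1 exists. This is no restriction, as we check from (2) at the end of the Appendix.

**Corollary 1** ([12, Corollary 1]). *In the setting of Lemma 1, let $\eta_t=\eta>0$ and let the loss be an upper bound on the 0/1 loss. Then for every $u\in S$,*
$$M\le\sum_{t=1}^T\ell_t(u)+\frac{f_T(u)}\eta+\eta\sum_{t=1}^T\frac{\|z_t\|_{t,*}^2}{2\beta_t}+\frac B\eta .$$
*If $f_0\le f_1\le\dots\le f_T$ on $S$, then $B\le0$.*

### 3.1 Bounds for linear losses

For the hinge loss $\ell_t(u)=\max(1-y_tu^\top x_t,0)$ we have $z_t=-y_tx_t$ on $\mathcal M\cup\mathcal U$. Therefore
$$\ell_t(u)\ge1+u^\top z_t\qquad\text{for all }u\in S,\ t\in\mathcal M\cup\mathcal U. \tag{3}$$
For any loss with this property, $\lambda$ can be chosen after the run.

**Corollary 2** ([12, Corollary 2]). *In the setting of Lemma 1, assume (3), and let $u\in S$ satisfy $f_T(\lambda u)\le\lambda^2f_T(u)$ for all $\lambda>0$. Put*
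$$L=\sum_{t\in\mathcal M\cup\mathcal U}\eta_t\ell_t(u),\qquad C=B+\sum_{t\in\mathcal M\cup\mathcal U}\Big(\frac{\eta_t^2\|z_t\|_{t,*}^2}{2\beta_t}-\eta_tw_t^\top z_t\Big).$$
*Then $\sum_{t\in\mathcal M\cup\mathcal U}\eta_t\le L+\lambda f_T(u)+C/\lambda$ for every $\lambda>0$, and*
$$\sum_{t\in\mathcal M\cup\mathcal U}\eta_t\le L+\sqrt{2f_T(u)}\,\sqrt{2C}. \tag{4}$$

## 4 Bounds for Second Order Algorithms

The applications in [12] use Lemma 1 only through Corollary 2, so the change of proof does not affect them. We go through the full-matrix ones, following the computations of [12], to obtain a complete derivation of the NAROW bound.

Take the hinge loss, $S=\mathbb R^d$, $\eta_t=1$ and $f_t(v)=\frac12v^\top A_tv$, where
$$A_0=I,\qquad A_t=A_{t-1}+x_tx_t^\top/r_t,\qquad r_t\in(0,\infty].$$
Then $f_t$ is 1-strongly convex for the norm $\|v\|_t^2=v^\top A_tv$, and $2f_t^*(\theta)=\|\theta\|_{t,*}^2=\theta^\top A_t^{-1}\theta$. Define
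$$\chi_t=x_t^\top A_{t-1}^{-1}x_t,\qquad m_t=y_tx_t^\top A_{t-1}^{-1}\theta_t,\qquad k_t=1+\frac{\chi_t}{r_t},\qquad q_t=\frac{m_t(2r_t-m_t)}{r_t+\chi_t},$$
with $q_t=2m_t$ when $r_t=\infty$. The rank-one update formulas are
$$\det A_t=k_t\det A_{t-1},\qquad A_t^{-1}=A_{t-1}^{-1}-\frac{A_{t-1}^{-1}x_tx_t^\top A_{t-1}^{-1}}{r_tk_t}.$$
They give $\sum_t\log k_t=\log\det A_T$ and
$$\|x_t\|_{t,*}^2=\frac{\chi_t}{k_t},\qquad y_tw_t^\top x_t=\frac{m_t}{k_t},\qquad f_t^*(\theta_t)-f_{t-1}^*(\theta_t)=-\frac{m_t^2}{2r_tk_t}.$$
We substitute in (4) and drop the non-positive terms of $B$ that come from rounds with zero loss. This yields
$$M+U\le L+\sqrt{u^\top A_Tu}\ \sqrt{\sum_{t\in\mathcal M\cup\mathcal U}\Big(\frac{\chi_t}{k_t}+q_t\Big)}. \tag{5}$$
Inequality (5) also covers the variants that discard the change to the matrix on rounds without an update. Such rounds leave the state untouched, so they can be deleted from the sequence.

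### 4.1 SOP and AROW

Let $r_t=r<\infty$, and keep the change to the matrix only on update rounds. Since $\chi_t/k_t=r(1-1/k_t)\le r\log k_t$, inequality (5) gives
$$M+U\le L+\sqrt{r\|u\|_2^2+\sum_{t\in\mathcal M\cup\mathcal U}(u^\top x_t)^2}\ \sqrt{\log\det A_T+\frac1r\sum_{t\in\mathcal M\cup\mathcal U}q_t}\,.$$
This is the bound of [12, Section 4.2].

### 4.2 NAROW

NAROW has a parameter $b>0$. It sets $r_t=\chi_t/(b\chi_t-1)$ if $b\chi_t>1$, and $r_t=\infty$ otherwise. In both cases $k_t=\max(1,b\chi_t)$, and
$$\frac{\chi_t}{k_t}=\min\Big(\frac1b,\chi_t\Big),\qquad\frac1{r_t}=b\Big(1-\frac1{k_t}\Big)\le b\log k_t .$$
If $\|x_t\|_2\le R$ for all $t$, the second relation gives $u^\top A_Tu\le\|u\|_2^2\,(1+bR^2\log\det A_T)$. Hence (5) implies
$$M+U\le L+\|u\|_2R\,\sqrt{\frac1{bR^2}+\log\det A_T}\ \sqrt{\sum_{t\in\mathcal M\cup\mathcal U}\big(\min(1,b\chi_t)+bq_t\big)}. \tag{6}$$

In [12, Section 5] this bound is printed with $-bq_t$ in place of $+bq_t$, and in that form it is false. Take $d=1$, $b=1$, $R=1/2$, $u=2$, and two copies of the example $(x,y)=(1/2,1)$. Then $M+U=2$, $L=0$, $\chi_1=\chi_2=1/4$, $A_2=1$, $q_1=0$ and $q_2=1/2$. The printed bound reads $2\le0$, whereas (6) holds with equality.

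## 5 Conclusion

The general inequality of Orabona and Crammer follows from strong convexity at midpoints and the definition of the gradient. The argument keeps the arbitrary time-varying norms, the constant $1/(2\beta_t)$, the free scale $\lambda$ and the possibly negative term $B$. The mistake bounds built on the inequality therefore follow with no loss.

## A Appendix

*Proof of Lemma 1.* Fix $t$, and drop the index from $f_t$, $\beta_t$ and the norms. Let $\theta,h\in\mathbb R^d$, and let $v,v'\in S$ have midpoint $\bar v$. By (1),
$$
\begin{aligned}
\big[(\theta+h)^\top v-f(v)\big]+\big[(\theta-h)^\top v'-f(v')\big]
&\le2\big[\theta^\top\bar v-f(\bar v)\big]+h^\top(v-v')-\tfrac\beta4\|v-v'\|^2\\
&\le2f^*(\theta)+\|h\|_*^2/\beta ,
\end{aligned}
$$
where the last step uses $\|h\|_*\,a-\beta a^2/4\le\|h\|_*^2/\beta$ with $a=\|v-v'\|$. The supremum over $v$ and $v'$ gives (2).

Let $g=-\eta_tz_t$ and $\varphi(s)=f^*(\theta_t+sg)-s^2\|g\|_*^2/(2\beta)$. With $\theta=\theta_t+sg$ and $h=sg$, inequality (2) says exactly that $\varphi(2s)-\varphi(0)\le2\big(\varphi(s)-\varphi(0)\big)$. Applying this for $s=\frac12,\frac14,\dots,2^{-n}$ gives
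$$\varphi(1)-\varphi(0)\ \le\ 2^n\big(\varphi(2^{-n})-\varphi(0)\big)\ \xrightarrow[n\to\infty]{}\ \varphi'(0)=g^\top w_t . \tag{7}$$
With the index restored, this is
$$f_t^*(\theta_{t+1})-f_t^*(\theta_t)\le-\eta_tz_t^\top w_t+\frac{\eta_t^2\|z_t\|_{t,*}^2}{2\beta_t}.$$

Sum over $t$. The left sides add up to $f_T^*(\theta_{T+1})-B$. By the definition of $f_T^*$, this is at least $-\lambda\sum_t\eta_tz_t^\top u-f_T(\lambda u)-B$. Rearranging and dividing by $\lambda$ proves the lemma. □

*Proof of Corollary 1.* On every round $\ell_t(w_t)-\ell_t(u)\le z_t^\top(w_t-u)$. This is the subgradient inequality if $\ell_t(w_t)>0$, and it follows from $\ell_t(u)\ge0$ otherwise. Sum over $t$, use $M\le\sum_t\ell_t(w_t)$, and apply Lemma 1 with $\lambda=1$. If $f_{t-1}\le f_t$, then $f_t^*\le f_{t-1}^*$ by the definition of the conjugate, so no term of $B$ is positive. □

*Proof of Corollary 2.* Recall that $z_t=0$ outside $\mathcal M\cup\mathcal U$. By (3), Lemma 1 and the assumption on $f_T$,
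$$\sum_{t\in\mathcal M\cup\mathcal U}\eta_t-L\ \le\ -\sum_{t=1}^T\eta_tz_t^\top u\ \le\ \frac{f_T(\lambda u)+C}\lambda\ \le\ \lambda f_T(u)+\frac C\lambda .$$
In particular the last expression is bounded below over $\lambda>0$. Letting $\lambda\to\infty$ and $\lambda\to0$ shows that $f_T(u)\ge0$ and $C\ge0$. Its infimum is therefore $2\sqrt{f_T(u)\,C}$, which gives (4). □

*The algorithm is well defined.* Let $f$ be $\beta$-strongly convex on $S$. For this check only, we use the fact that a real-valued convex function on a non-empty convex subset of $\mathbb R^d$ has a subgradient at each point of the relative interior, which is non-empty [15, Theorems 6.2 and 23.4].

If $\theta_0$ is a subgradient of $f$ at some point, then $f^*(\theta_0)<\infty$. The derivation of (2) did not assume finiteness, and $f^*>-\infty$. So (2) at $\theta=\theta_0$ shows that $f^*$ is finite everywhere. As a supremum of affine functions $f^*$ is convex, so it has a subgradient $w$ at any given $\theta$. The remainder $D(h)=f^*(\theta+h)-f^*(\theta)-w^\top h$ is non-negative, and (2) gives
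$$0\le D(h)\le D(h)+D(-h)\le\|h\|_*^2/\beta .$$
Hence $f^*$ is differentiable at $\theta$. □

[^1]: The two conditions agree when $f_0$ is minimized at the origin, as in the applications in [12]. In general the printed one is not enough. With $S=\mathbb R$, $T=\lambda=1$, $z_1=u=0$, $f_1(v)=v^2/2$ and $f_0(v)=v^2/2-v$, the bound would read $0\le-1/2$. For arbitrary $f_0$ with $f_0^*(0)$ finite, our proof gives the lemma with $f_0^*(0)/\lambda$ added on the right.

## References

[1] D. Azé and J.-P. Penot. Uniformly convex and uniformly smooth convex functions. *Annales de la Faculté des Sciences de Toulouse*, 4(4):705–730, 1995.

[2] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff. Uniformly convex functions on Banach spaces. *Proceedings of the American Mathematical Society*, 137(3):1081–1091, 2009.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

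[4] K. Crammer, A. Kulesza, and M. Dredze. Adaptive regularization of weight vectors. In *Advances in Neural Information Processing Systems*, 2009.

[5] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

[6] J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.

[7] J. L. W. V. Jensen. Sur les fonctions convexes et les inégalités entre les valeurs moyennes. *Acta Mathematica*, 30:175–193, 1906.

[8] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13:1865–1890, 2012. Preprint arXiv:0910.0610, 2009.

[9] J. Lindenstrauss. On the modulus of smoothness and divergent series in Banach spaces. *Michigan Mathematical Journal*, 10:241–252, 1963.

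[10] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 18(90):1–50, 2017.

[11] F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213.

[12] F. Orabona and K. Crammer. New adaptive algorithms for online classification. In *Advances in Neural Information Processing Systems*, pages 1840–1848, 2010.

[13] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99(3):411–435, 2015.

[14] F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] S. Shalev-Shwartz. *Online Learning: Theory, Algorithms, and Applications*. PhD thesis, The Hebrew University, 2007.

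[17] C. Zălinescu. *Convex Analysis in General Vector Spaces*. World Scientific, 2002.
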